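# Countably Decomposable Plausibility Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A plausibility measure is *decomposable* if comparisons between events can be combined across disjoint unions of two sets. We ask what follows if they can be combined across countably many. We give a complete answer for real-valued measures that are *diffuse*, which on the Borel sets of the line just means that every point has minimal plausibility. Such a measure is countably decomposable exactly when it orders events by a tower of countably additive measures, each possibly capped. We assume no continuity, associativity, or strict monotonicity. It follows that the operation $\oplus$ determining decomposition is associative, and that if the measure is also a qualitative probability, then it is a rescaled countably additive probability. Associativity can fail if we give up real values, diffuseness, or the countable form of the axiom. One of the counterexamples, on five worlds, answers a question of Friedman and Halpern about Fine's comparative probability.

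## 1 INTRODUCTION

Much reasoning about uncertainty proceeds by cases. To argue that $B$ is at least as likely as $A$, we split both events into pieces and compare the pieces. This makes sense even when likelihoods cannot be added. Friedman and Halpern [1995] study it for *plausibility measures*, which take values in an arbitrary partially ordered set. They call a measure *decomposable* if the argument is valid for two pieces, and show that the plausibility of a disjoint union is then given by an operation $\oplus$.

This operation may be far from addition. Friedman and Halpern point out that it need not be associative, and ask whether it must be in the more restrictive framework of Fine [1973]. Work that needs associativity, such as [Pacuit and Yang 2025], takes it as a further hypothesis. Friedman and Halpern also set countable additivity aside, in a footnote.

These two issues turn out to be connected. Decomposability has an obvious countable version, which mentions neither sums nor limits. *Which plausibility measures satisfy it?*

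We answer this question for real-valued measures that are diffuse, a mild condition that excludes point masses. Each such measure that satisfies the axiom is built from ordinary countably additive measures. These are arranged in a tower, as length and area are, and each may stop making distinctions above some threshold. Thus addition, associativity, and countable additivity are all consequences of a rule for combining comparisons. The main step, which extracts a countably additive measure from the ordering, works for diffuse measures with any totally ordered domain.

Section 2 introduces the axiom and towers. Section 3 proves the representation theorem and compares it with earlier results. Section 4 applies it to associativity and conditioning, and gives the counterexamples. Section 5 discusses what remains open.

## 2 COUNTABLE DECOMPOSABILITY

Throughout, $\mathcal F$ is a $\sigma$-algebra of subsets of $W$, whose members we call *events*. A *plausibility measure* is a map $\mathrm{Pl}$ from $\mathcal F$ to a partially ordered set $D$ with least element $\bot=\mathrm{Pl}(\emptyset)$ and greatest element $\top=\mathrm{Pl}(W)\ne\bot$, subject to:

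**A1.** If $A\subseteq B$, then $\mathrm{Pl}(A)\le \mathrm{Pl}(B)$.

We write $A\preceq B$ for $\mathrm{Pl}(A)\le\mathrm{Pl}(B)$, and use $\prec$ and $\sim$ accordingly. We call Pl *totally ordered* if $D$ is, and *real-valued* if $D\subseteq\mathbb R$ with the usual order. The axiom we study is the following.

**DECOMP$_\sigma$.** If $A_1,A_2,\ldots$ are pairwise disjoint, $B_1,B_2,\ldots$ are pairwise disjoint, and $A_i\preceq B_i$ for all $i$, then $\bigcup_i A_i\preceq\bigcup_i B_i$.

If it holds, Pl is *countably decomposable*. By A1, the conclusion then holds even if the $A_i$ overlap. The case of two sets is Friedman and Halpern's DECOMP. It makes the partial operation
$$\mathrm{Pl}(A)\oplus\mathrm{Pl}(B)=\mathrm{Pl}(A\cup B)\qquad(A\cap B=\emptyset)$$
well defined. We use finite instances of the axiom without comment.

A *qualitative probability* is a totally ordered plausibility measure such that $A\preceq B$ if and only if $A\cup C\preceq B\cup C$, whenever $C$ is disjoint from $A\cup B$. Qualitative probabilities satisfy DECOMP [Savage 1954; Fine 1973].

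On a finite space, DECOMP$_\sigma$ says no more than DECOMP, so we need to exclude point masses. An event $A$ is *null* if $A\sim\emptyset$.

**Definition 2.1:** Pl is *diffuse* if no countably additive $\{0,1\}$-valued probability on $\mathcal F$ vanishes on all null events. ■

Suppose that countably many events separate the points of $W$, as happens for the Borel sets of $\mathbb R^n$. Then every such two-valued probability is concentrated at a point. In this case, Pl is diffuse exactly when all singletons are null.

By an *additive measure* we mean a countably additive function $m:\mathcal F\to[0,\infty]$ with $m(\emptyset)=0$. We call it *atomless* if each event of finite positive measure splits into two events of positive measure. An event of finite measure $s$ then has subevents of every measure in $[0,s]$ [Sierpiński 1922].

A *cap* is either the empty set or an interval $J\subseteq[0,\infty]$ with endpoints $\theta$ and $\infty$, where $0<\theta<\infty$. Each endpoint may be included or excluded. We write $s\le_J t$ if $s\le t$ or $s,t\in J$. This is the total preorder that collapses $J$ to a point.

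**Definition 2.2:** A *tower* is a family of atomless additive measures $m_\alpha$ with caps $J_\alpha$, indexed by a totally ordered set, such that
$$\alpha<\beta\ \text{ and }\ m_\alpha(A)<\infty\quad\text{imply}\quad m_\beta(A)=0.$$
The tower *represents* Pl if $A\preceq B$ holds exactly when $m_\alpha(A)\le_{J_\alpha}m_\alpha(B)$ for all $\alpha$. ■

The displayed condition is Rényi's [1956] dimensional ordering. Here are some examples.

- An atomless probability is represented by a tower with one level and an empty cap.
- For an atomless additive measure $m$, the truncation $\min(m,1)$ is represented by one level with cap $[1,\infty]$.
- Compare Borel subsets of the unit square by area, and break ties by length (one-dimensional Hausdorff measure). This is a tower with two levels. It has the real-valued scale $\text{area}+\arctan(\text{length})$.
- For measurable $f:[0,1]\to[0,1]$, the essential supremum of $f$ on $A$ is the diffuse analogue of a possibility measure. It has a level for each threshold $c$, with $m_c(A)=0$ if $f\le c$ almost everywhere on $A$, and $m_c(A)=\infty$ otherwise.

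As the last example shows, on levels that take only the values $0$ and $\infty$, addition is the same as max.

## 3 REPRESENTATION

Our main result says that there are no other kinds of diffuse real-valued examples.

**Theorem 3.1:** *A diffuse real-valued plausibility measure is countably decomposable if and only if it is represented by a tower. The tower can be chosen so that all but countably many of its measures take only the values $0$ and $\infty$.*

We first divide events into nearly equal parts, then count parts to obtain additive measures, and finally assemble the tower. In Sections 3.1 and 3.2, Pl is totally ordered, diffuse, and countably decomposable, but need not be real-valued.

### 3.1 DIVIDING AN EVENT

We say that $A$ *fits $k$ times into* $E$ if $E$ contains $k$ pairwise disjoint events, each at least as plausible as $A$. Here $k$ may be countably infinite. The next lemma takes the place of a continuity axiom.

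**Lemma 3.2:** *If $C_1\supseteq C_2\supseteq\cdots$ have empty intersection, then there are pairwise disjoint events $B_1,B_2,\ldots\subseteq C_1$ and indices $n_1,n_2,\ldots$ such that $C_{n_k}\preceq B_k$ for all $k$.*

**Proof:** Let $A_j=C_j\setminus C_{j+1}$, and write $A_S=\bigcup_{j\in S}A_j$. Call $j$ *recurrent* if for every $n$ there is a finite set of indices $S\subseteq[n,\infty)$ with $A_j\preceq A_S$.

Suppose first that, for some $n$, all $j\ge n$ are recurrent. Going through the pairs $(k,j)$ with $j\ge n$ one at a time, choose pairwise disjoint finite sets $S_{k,j}$ with $A_j\preceq A_{S_{k,j}}$. Put $B_k=\bigcup_{j\ge n}A_{S_{k,j}}$. By DECOMP$_\sigma$, $C_n\preceq B_k$ for every $k$.

Otherwise, there are infinitely many nonrecurrent indices. Split them into disjoint infinite sets $L_1,L_2,\ldots$, and put $B_k=A_{L_k}$. Fix $k$ and write $L_k=\{j_1,j_2,\ldots\}$. Since the order is total, there are $r_1<r_2<\cdots$ such that $A_S\prec A_{j_i}$ for every finite $S\subseteq[r_i,\infty)$. Then
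$$C_{r_1}=\bigcup_i A_{[r_i,r_{i+1})}\preceq\bigcup_i A_{j_i}=B_k.\qquad ■$$

**Lemma 3.3:** *For every event $E$ and finite $k$, there is a finite partition of $E$ into events that each fit $k$ times into $E$.*

**Proof:** In the algebra of subevents of $E$, let $\mathcal I$ be the ideal generated by those that fit $k$ times into $E$. It contains all null subevents. Fitting passes to subevents, so it suffices to show that $E\in\mathcal I$.

If not, some ultrafilter $\mathcal U$ on this algebra is disjoint from $\mathcal I$. Give $A\in\mathcal F$ probability 1 if $A\cap E\in\mathcal U$, and 0 otherwise. This finitely additive probability vanishes on null events, so by diffuseness it is not countably additive. Hence $\mathcal U$ contains a decreasing sequence $C_n$ with empty intersection. By Lemma 3.2, $C_n$ fits $k$ times into $E$ for $n=\max(n_1,\ldots,n_k)$. Thus $C_n\in\mathcal I$, a contradiction. ■

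We can now obtain a nonstrict version of Savage's [1954] almost uniform partitions.

**Lemma 3.4:** *For every event $E$ and finite $k\ge1$, we can partition $E$ into $k$ possibly empty events, called piles, so that whenever $i<j$, every union of $i$ piles is at most as plausible as every union of $j$ piles.*

**Proof:** If $E$ fits $k$ times into itself, we can make every pile equivalent to $E$, and we are done. So suppose it does not.

By Lemma 3.3, partition $E$ into cells $C_1\succeq C_2\succeq\cdots\succeq C_N$ such that $E$ contains $k^2(k+1)$ disjoint events $B_l\succeq C_1$. Set $C_n=\emptyset$ for $n>N$. Deal the cells in rotation into the piles
$$R_i=C_i\cup C_{i+k}\cup C_{i+2k}\cup\cdots\qquad(1\le i\le k),$$
and let $H=C_1\cup\cdots\cup C_k$. Comparing cell by cell gives $R_{i'}\setminus H\preceq R_i$ for all $i,i'$.

We claim that also $H\preceq R_i$ for all $i$. Otherwise some $R_i\prec H$, and $E$ is the union of the $k+1$ events $H,R_1\setminus H,\ldots,R_k\setminus H$, each at most as plausible as $H$. Any union of $k$ of the $B_l$ is at least as plausible as $H$. So any union of $k(k+1)$ of them is at least as plausible as $E$. Then $E$ fits $k$ times into itself, contrary to assumption.

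A union of $i$ piles consists of a subevent of $H$ together with $i$ events of the form $R_{i'}\setminus H$. Each of these $i+1$ events is at most as plausible as every pile, and the lemma follows. ■

### 3.2 THE MEASURE ATTACHED TO A UNIT

Call $E$ a *unit* if, for some finite $q$, it does not fit $q$ times into itself. Separating such events from those that can duplicate themselves is an idea familiar from Tarski's work on paradoxical decompositions [Tarski 1949].

**Theorem 3.5:** *Let* Pl *be totally ordered, diffuse, and countably decomposable, and let $E$ be a unit. There is an atomless additive measure $m=m_E$ on $\mathcal F$, with $1\le m(E)<\infty$, such that:*

*(a) if $A\preceq B$, then $\min(m(A),1)\le\min(m(B),1)$;*

*(b) if $m(A)<m(B)$, then $A\preceq B$;*

*(c) if $m(A)<\infty=m(B)$, then $A$ fits infinitely many times into $B$.*

**Proof:** Fix $q$ such that $E$ does not fit $q$ times into itself.

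*Step 1: blocks.* For each $k$, fix a partition of $E$ as in Lemma 3.4, and call a union of $j$ of its piles a *$j$-block*. Let $t_k$ be the least $j$ such that some $j$-block is equivalent to $E$. Since $E$ is not null, $t_k\ge1$. Every block with more than $t_k$ piles is equivalent to $E$. Hence $q(t_k+1)>k$, and $t_k\to\infty$. We claim:

$$\text{if an $i$-block $U$ and a $j$-block $U'$ satisfy $U\preceq U'$, and $j<t_k$, then $i\le j+2$.}\tag{1}$$

Suppose that $i\ge j+3$. All $(j+1)$-blocks and $(j+2)$-blocks lie between $U'$ and $U$, so they are equivalent to $U'$. Now suppose that all $(l-1)$-blocks and $l$-blocks are equivalent to $U'$, where $l<k$. Write an $(l+1)$-block as $V\cup R\cup R'$, with $V$ an $(l-1)$-block and $R,R'$ two further piles. Since $V\cup R\sim V$, we get $V\cup R\cup R'\sim V\cup R'\sim U'$. By induction $E\sim U'$, contradicting $j<t_k$.

*Step 2: counting piles.* If $A\preceq E$, let $h_k(A)$ be the least $j$ such that $A$ is at most as plausible as some $j$-block. If $A\succ E$, let $h_k(A)=t_k$. Then $h_k$ is nondecreasing with respect to $\preceq$, is bounded by $t_k$, and has $h_k(\emptyset)=0$ and $h_k(E)=t_k$. Put $h_k^-(A)=\max(h_k(A)-1,0)$. By totality,

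$$\text{every block $U$ with at most $h_k^-(A)$ piles satisfies $U\preceq A$.}\tag{2}$$

Let $A$ and $B$ be disjoint, and let $a,b,c$ be the values of $h_k$ at $A$, $B$, and $A\cup B$. We show that
$$\min(a+b-4,\,t_k)\ \le\ c\ \le\ \min(a+b+2,\,t_k).\tag{3}$$

For the upper bound, we may assume $a+b+2\le t_k$. Choose disjoint blocks with $a+1$ and $b+1$ piles. They are at least as plausible as $A$ and $B$ respectively, so $c\le a+b+2$.

For the lower bound, we may assume $c<t_k$. Then $A\cup B\preceq U'\prec E$ for some $c$-block $U'$. Let $i=\min(h_k^-(A)+h_k^-(B),k)$. Splitting an $i$-block $U$ in two and using (2) gives $U\preceq A\cup B\preceq U'$. Since $U'\prec E$, we have $i<k$. So (1) gives $a+b-2\le i\le c+2$.

*Step 3: a finitely additive measure.* Let $h(A)$ be the limit of $h_k(A)/t_k$ along a fixed nonprincipal ultrafilter on the positive integers. Then $h$ is nondecreasing with respect to $\preceq$, with $h(\emptyset)=0$ and $h(E)=1$. By (3) and induction, for disjoint $A_1,\ldots,A_r$,
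$$h(A_1\cup\cdots\cup A_r)=\min\Big(\sum_i h(A_i),\,1\Big).$$
Let $m(A)$ be the supremum of $\sum_i h(A_i)$ over finite partitions of $A$. Refining a partition cannot decrease the sum, so $m$ is finitely additive. Also $\min(m,1)=h$. This gives (a) and $m(E)\ge1$, and shows that $m$ vanishes on null events.

*Step 4: large events.* We claim that
$$m(A)>1\quad\text{implies}\quad E\preceq A.\tag{4}$$
Take a finite partition of $A$ with $\sum_i h(A_i)>1$. For some $k$ we have $\sum_i h_k^-(A_i)\ge t_k+1$. A block with $\min(t_k+1,k)$ piles is equivalent to $E$. By (2), it splits into blocks $U_i\preceq A_i$, which proves (4).

If $m(A)>2n$, then $A$ contains $n$ disjoint events of measure greater than 1. Indeed, take a partition whose $h$-values sum to more than $2n$. As each value is at most 1, we can successively form $n$ groups of cells, each with sum in $(1,2]$. Together with (4), this gives $m(E)\le2q$.

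It also shows that an event of infinite measure splits into two events of measure greater than 1. One of them has infinite measure and can be split again. By (4), therefore,
$$E\text{ fits infinitely many times into every event of infinite measure.}\tag{5}$$

*Step 5: countable additivity.* Let $C_n$ decrease to $\emptyset$, with $m(C_1)<\infty$. The events $B_k$ of Lemma 3.2 are disjoint subevents of $C_1$, so $m(B_k)\to0$. By (a), $m(C_{n_k})\to0$, and hence $m(C_n)\to 0$. Thus $m$ is countably additive within every event of finite measure. Such an event contains no atom, since normalizing $m$ on an atom would contradict diffuseness.

Now let $A_1,A_2,\ldots$ be any disjoint events. If $\sum_i m(A_i)=\infty$, their union has infinite measure. If the sum is finite, it suffices to show that the union has finite measure. Discarding finitely many terms, assume $\sum_i m(A_i)<1/4$. Choose disjoint $B_i\subseteq E$ with $m(B_i)=m(A_i)+2^{-i-2}$. By (a) and totality, $A_i\prec B_i$. Hence $\bigcup_iA_i\preceq\bigcup_iB_i$. The latter union has measure less than $1/2$, so by (a) the former does too.

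*Step 6: properties (b) and (c).* An event of finite measure is a finite union of events of measure less than 1, each less plausible than $E$. So (c) follows from (5) by grouping the copies of $E$. This also proves (b) when $m(B)=\infty$. If $m(A)<m(B)<\infty$, choose an integer $n>m(B)$ and cut each of $A$ and $B$ into $n$ pieces of equal measure. By (a), the pieces of $A$ are less plausible than those of $B$, so $A\preceq B$. ■

### 3.3 REAL-VALUED MEASURES

Theorem 3.5 does not compare events of equal measure. This is where real values matter.

**Lemma 3.6:** *In Theorem 3.5, suppose that* Pl *is real-valued. If $0<m(A)=m(B)<\infty$, then $A\sim B$.*

**Proof:** For each $t\in(0,1)$, take the convex hull of the plausibilities of the events of measure $t$. By Theorem 3.5(a), these real intervals are pairwise disjoint. So all but countably many are single points. Call the corresponding $t$ *good*.

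Let $s=m(A)$, and take an integer $n>s$. There is a $t\in(0,s/n)$ such that both $t$ and $s/n-t$ are good. Cut each of $A$ and $B$ into $n$ pieces of measure $t$ and $n$ pieces of measure $s/n-t$. Corresponding pieces are equivalent, so $A\sim B$. ■

**Proof of Theorem 3.1:** For the "if" direction, it suffices to show that $s_i\le_Jt_i$ for all $i$ implies $s\le_Jt$, where $s=\sum_i s_i$ and $t=\sum_i t_i$. We may assume $t<s$. Then $t$ is finite and some $t_i$ lies in $J$, so $t\in J$. If $\infty\in J$, then $s\in J$ as well. If $\infty\notin J$, then every $s_i$ is finite. Only finitely many $t_i$ lie in $J$, since $\theta>0$, and $s_i\le t_i$ for the others. So $s$ is finite, and again $s\in J$.

For the converse, let Pl be countably decomposable.

*The levels.* A *lower ideal* is a nonempty family of events that is closed under countable unions and downward under $\preceq$. Lower ideals are totally ordered by inclusion. For a unit $E$, the family $\mathcal N_E=\{A:m_E(A)=0\}$ is a lower ideal. Atomlessness and Theorem 3.5(a) give:

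$$\text{if $m_E(A)>0$, every event of finite $m_E$-measure is a finite union of events $\prec A$.}\tag{6}$$

The tower has two kinds of levels.

- For each lower ideal $\mathcal I$, include the measure $m_{\mathcal I}$ that is $0$ on $\mathcal I$ and $\infty$ elsewhere, with empty cap.
- For each ideal of the form $\mathcal N_E$, choose one unit $E$ that gives it, and include $m_E$.

Order the levels by inclusion of their families of measure-zero events, putting $m_{\mathcal N_E}$ before $m_E$. The tower condition is immediate when the earlier level is of the first kind. It follows from (6) when the earlier level is of the second kind.

For a level of the second kind, the plausibilities of the events with $0<m_E(A)<1$ span a nondegenerate real interval. These events have measure zero at every later level, so the intervals for different levels are disjoint. Hence only countably many levels are of the second kind.

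*The caps.* Let $m=m_E$ be a level of the second kind, and let $P$ be the interval of its finite positive values. By Lemma 3.6 and Theorem 3.5(b), there is a nondecreasing function $g$ on $P$ such that $\mathrm{Pl}(A)=g(m(A))$ whenever $m(A)\in P$.

Call $s<t\le\infty$ a *tied pair* if some event of measure $s$ is equivalent to some event of measure $t$. By Theorem 3.5(a), this forces $s\ge1$. Let $J$ consist of the members of tied pairs, together with all finite numbers above any such member. Then $J$ is a cap.

We claim that $g$ is constant on $P\cap J$. It suffices to show that $g$ is constant on $P\cap[s,\infty)$ for each tied pair $s<t$. If $t=\infty$, this follows from Theorem 3.5(b). If $t<\infty$, then $g$ is constant on $[s,t]$. Given an event of finite measure $u\ge t$, take a part of measure $t$ and replace it by one of its own subevents of measure $s$. This leaves the plausibility unchanged, so $g(u)=g(u-(t-s))$. Repeating brings $u$ into $[s,t]$ and proves the claim.

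*The representation.* Suppose $A\preceq B$. Clearly $m_{\mathcal I}(A)\le m_{\mathcal I}(B)$ for every lower ideal. If $m(B)<m(A)$ at a level of the second kind, then $A\sim B$ by Theorem 3.5(b), so both values lie in its cap. Thus the required comparison holds at every level.

Now suppose $B\prec A$. We must find a level where the comparison fails. If $\mathcal I=\{C:C\preceq B\}$ is closed under countable unions, then $m_{\mathcal I}$ is such a level. Assume it is not. By DECOMP$_\sigma$,
$$B\text{ does not fit infinitely many times into any event }C\preceq B.\tag{7}$$

Some event $E'\sim B$ is a unit. Otherwise every event equivalent to $B$ would contain two disjoint such events, and repeatedly splitting one of the two would contradict (7).

Let $(m,J)$ be the level of the second kind chosen for $\mathcal N_{E'}$. Then $m(E')>0$. Also $m(E')<\infty$. To see this, take an event of $m$-measure $1/2$. It has positive $m_{E'}$-measure, so by (6) and Theorem 3.5(a), $E'$ is a finite union of events of $m$-measure at most $1/2$.

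By Theorem 3.5(c), $E'$, and hence $B$, fits infinitely many times into every event of infinite $m$-measure. By (7), all such events are strictly more plausible than $B$. So $m(B)$ is finite, and it is positive because $B\sim E'$. Lemma 3.6 and Theorem 3.5(b) now give $m(B)<m(A)$.

Suppose both values lie in $J$. If $m(A)$ is finite, the claim about $g$ gives $A\sim B$, which is false. If $m(A)=\infty$, then $\infty$ belongs to a tied pair. So some event of infinite measure is equivalent to an event with measure in $P\cap J$, and hence to $B$. We have just excluded this. Therefore $m(A)\not\le_J m(B)$. ■

### 3.4 COMPARISON TO OTHER REPRESENTATION THEOREMS

Weber [1984] and Sugeno and Murofushi [1987] study set functions that decompose countably under a given operation, which they assume to be total, associative, and continuous. The structure theory of such operations [Mostert and Shields 1957; Ling 1965] then yields the ingredients that appear in our towers: addition, truncated addition, and max. Theorem 3.1 obtains these ingredients, for diffuse measures, with none of the three assumptions. Weydert's [1994] hierarchical combinations of ranks and probabilities likewise start from a given algebra.

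Villegas [1964] shows that an atomless, monotonely continuous qualitative probability agrees with a countably additive probability. Mackenzie [2019] admits certain atoms, while retaining continuity. Both work with qualitative probabilities, whose cancellation property rules out max and truncation. Our counting of piles follows Savage [1954], but it has to work without cancellation, and the partitions have to be obtained without continuity. DECOMP$_\sigma$ does not itself imply monotone continuity. In the tower of length and area, discs shrinking to a point all remain more plausible than a line segment.

Einy and Neyman [1989] show that a cooperative game with a complete desirability relation is a monotone function of a single measure, provided it is a uniform limit of polynomials in atomless measures. We assume no underlying measures. Russell [2020] derives lexicographic utilities from a countable form of the independence axiom. His axiom is close in spirit to ours, but his lotteries come with numerical probabilities and an associative mixing operation.

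## 4 APPLICATIONS

We give two applications, to the algebra of $\oplus$ and to the justification of probability.

### 4.1 ASSOCIATIVITY

**Corollary 4.1:** *Let* Pl *be real-valued, diffuse, and countably decomposable. Its range extends to a totally ordered domain, with the same $\bot$ and $\top$, on which $\oplus$ extends to a total, commutative, associative, monotonic operation with identity $\bot$.*

**Proof:** Take a representing tower. Consider the families $x=(x_\alpha)$ in $[0,\infty]$ such that $x_\alpha<\infty$ implies $x_\beta=0$ for all $\beta>\alpha$. They are closed under addition. Preorder them coordinatewise by the relations $\le_{J_\alpha}$. Addition is monotonic, by the first paragraph of the proof of Theorem 3.1. The preorder is total, since $y_\alpha<x_\alpha$ forces $y_\beta=0$ for all $\beta>\alpha$.

Identifying equivalent families gives a totally ordered commutative monoid with least element $0$. The range of Pl embeds in it by $\mathrm{Pl}(A)\mapsto(m_\alpha(A))$. Keep the elements that are at most $\top$, and set $x\oplus y=\min(x+y,\top)$. ■

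Each hypothesis is needed, even for qualitative probabilities. Call Pl *nonassociative* if there are values for which $(a\oplus b)\oplus c$ and $a\oplus(b\oplus c)$ are both defined and differ.

**Theorem 4.2:** *There are nonassociative qualitative probabilities of each of the following kinds:*

*(a) real-valued and countably decomposable, on five worlds;*

*(b) real-valued and diffuse;*

*(c) diffuse and countably decomposable.*

**Proof:** (a) Let $W_0=\{1,2,3,4,8\}$. Exactly two subsets have sum 9, namely the complementary sets $S_0=\{1,8\}$ and $T_0=\{2,3,4\}$. Let $\mathrm{Pl}_0(A)$ be the sum of the elements of $A$, except that $\mathrm{Pl}_0(S_0)=9\frac12$.

Only the comparison between $S_0$ and $T_0$ differs from the order by sums. If $C$ is nonempty and disjoint from $A\cup B$, then neither $\{A,B\}$ nor $\{A\cup C,B\cup C\}$ is this pair. So $\mathrm{Pl}_0$ is a qualitative probability. As $W_0$ is finite, it is countably decomposable.

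The unions $\{1\}\cup\{4\}$ and $\{2,3\}\cup\{4\}$ give
$$(1\oplus4)\oplus4=5\oplus4=9.$$
The unions $\{4\}\cup\{1,3\}$ and $\{1\}\cup\{8\}$ give
$$1\oplus(4\oplus4)=1\oplus8=9\tfrac12.$$

(b) Let $W=[0,18)$ with its Borel sets, and divide it into intervals $I_i$ of length $i$, for $i\in W_0$. Choose an ultrafilter $\mathcal U_i$ on the Borel sets that contains $I_i$ and no singleton. Put $\mathrm{Pl}(A)=\mathrm{Pl}_0(\{i:A\in\mathcal U_i\})$. This is the composition of $\mathrm{Pl}_0$ with a Boolean homomorphism, so it is a qualitative probability. Singletons are null, and unions of the $I_i$ reproduce the calculation in (a).

(c) Use the same space and intervals. Let $\lambda$ be Lebesgue measure, and identify events that agree almost everywhere. Let $\nu_0=\lambda$, and let $\nu_1,\nu_2,\ldots$ enumerate the finite signed measures
$$A\mapsto\frac{\lambda(A\cap K)}{\lambda(K)}-\frac{\lambda(A\cap I_i)}{\lambda(I_i)},$$
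where $i\in W_0$ and $K$ is a nondegenerate subinterval of $I_i$ with rational endpoints. Write $\nu=(\nu_0,\nu_1,\ldots)$. Then $\nu(A)=\nu(B)$ exactly when $\lambda(A)=\lambda(B)$ and $1_A-1_B$ is almost everywhere constant on each $I_i$.

Let $S=I_1\cup I_8$ and $T=I_2\cup I_3\cup I_4$. These are the only events on which $\nu$ takes the value $\nu(S)$. Order events lexicographically by $\nu$, but break this one tie by declaring $T\prec S$. Let Pl send each event to its equivalence class.

A1 holds and singletons are null. The argument in (a), applied to events $C$ of positive length, shows that Pl is a qualitative probability. On unions of the $I_i$, all $\nu_n$ with $n\ge1$ vanish. So these events are ordered as in (a), and Pl is nonassociative.

It remains to check DECOMP$_\sigma$. Given disjoint sequences with $A_j\preceq B_j$, let $A$ and $B$ be their unions. Each $\nu(B_j)-\nu(A_j)$ is lexicographically nonnegative. If one is nonzero, consider the first coordinate at which any is nonzero. All the differences are nonnegative there, so $\nu(A)$ is lexicographically smaller than $\nu(B)$, and $A\prec B$.

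Otherwise $\nu(A_j)=\nu(B_j)$ for all $j$, and $A\preceq B$ can fail only if $A=S$ and $B=T$. In that case $A_j\subseteq S$ and $B_j\subseteq T$. So $A_j$ and $B_j$ are unions of whole intervals $I_i$, and they have the same length. The possible lengths are $0,1,8,9$ for $A_j$ and $0,2,3,4,5,6,7,9$ for $B_j$. Hence $A_j=S$ and $B_j=T$ for some $j$, contradicting $A_j\preceq B_j$. ■

Part (a) shows that $\oplus$ need not be associative in Fine's framework, which answers the question in [Friedman and Halpern 1995, Section 3.1]. Halpern's [1999] counterexample to another claim of Fine concerns the product operation; its $\oplus$ is ordinary addition. Five-world qualitative probabilities that agree with no probability go back to Kraft et al. [1959], and (a) is an example of their kind, chosen to exhibit nonassociativity. Since every qualitative probability on at most four worlds agrees with a probability, five worlds are needed.

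### 4.2 PROBABILITY AND CONDITIONING

For qualitative probabilities, one additive measure governs the whole space.

**Theorem 4.3:** *Let* Pl *be a diffuse, countably decomposable qualitative probability. There is an atomless countably additive probability $\mu$ such that $\mu(A)<\mu(B)$ implies $A\prec B$. If* Pl *is real-valued, then $\mathrm{Pl}=g\circ\mu$ for a strictly increasing function $g$ on $[0,1]$.*

**Proof:** In a qualitative probability, adding a disjoint nonnull event strictly increases plausibility. So $W$ does not fit twice into itself, and is a unit. Let $\mu=m_W/m_W(W)$. If $\mu(A)<\mu(B)$, choose $B'\subseteq B$ with $\mu(A)<\mu(B')<\mu(B)$. Then $A\preceq B'$ by Theorem 3.5(b), and $B'\prec B$ because $B\setminus B'$ is nonnull.

Now let Pl be real-valued. By Lemma 3.6, events of equal positive probability are equivalent. If $\mu(A)=0$, the same lemma gives $W\setminus A\sim W$, so $A$ is null. Thus Pl is a function of $\mu$. ■

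Cox [1946] sought to derive conditional probability from the existence of a product rule. Halpern [1999] shows that the argument fails on finite spaces, and the rigorous version of Paris [1994] assumes continuity and a density condition. In our setting the product rule need not be assumed.

Suppose that for each nonnull $C$ we have a plausibility measure $\mathrm{Pl}(\cdot|C)$ with values in $[0,1]$, with $\bot=0$ and $\top=1$, and that $\mathrm{Pl}(\cdot|W)=\mathrm{Pl}$. We use two conditions of Friedman and Halpern, the first only in the special case shown.

**C1.** $\mathrm{Pl}(A|C)\le\mathrm{Pl}(B|C)$ if and only if $A\cap C\preceq B\cap C$.

**DECOMP$_c$.** If $A\cap B=A'\cap B'=\emptyset$, $\mathrm{Pl}(A|C)\le\mathrm{Pl}(A'|C')$, and $\mathrm{Pl}(B|C)\le\mathrm{Pl}(B'|C')$, then $\mathrm{Pl}(A\cup B|C)\le\mathrm{Pl}(A'\cup B'|C')$.

**Corollary 4.4:** *Suppose that such a family satisfies C1 and DECOMP$_c$, and that* Pl *is a diffuse, countably decomposable qualitative probability. Then, with $g$ and $\mu$ as in Theorem 4.3,*
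$$\mathrm{Pl}(A|C)=g\big(\mu(A\cap C)/\mu(C)\big)$$
*for all events $A$ and all nonnull $C$.*

**Proof:** By C1, $\mathrm{Pl}(A|C)=g_C(\mu(A|C))$, where $g_C$ is strictly increasing on $[0,1]$ and fixes 0 and 1. By DECOMP$_c$ and atomlessness,
$$g_C(s)\le g_{C'}(s')\ \text{ and }\ g_C(t)\le g_{C'}(t')\quad\text{imply}\quad g_C(s+t)\le g_{C'}(s'+t'),\tag{8}$$
provided both sums are at most 1.

Let $0\le t<j/n\le1$. If $g_C(1/n)\le g_{C'}(t/j)$, then combining $n$ copies by (8) gives $1\le g_{C'}(nt/j)<1$, which is impossible. So $g_{C'}(t/j)\le g_C(1/n)$, and combining $j$ copies gives $g_{C'}(t)\le g_C(j/n)$. It follows that $g_{C'}(t)\le g_C(s)$ whenever $t<s$, for all nonnull $C$ and $C'$.

Hence $g_C$ agrees with $g=g_W$ at every continuity point of $g$ in $(0,1)$. As $g$ has only countably many discontinuities, each $s\in(0,1]$ is a sum of two such points. Applying (8) in both directions gives $g_C(s)=g(s)$. ■

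In particular, conditioning is determined by the commutative, associative operation $g(s)\otimes g(t)=g(st)$.

## 5 DISCUSSION

For diffuse real-valued plausibility measures, allowing countably many cases in place of two changes decomposability from a weak requirement into one that fixes the whole additive structure. The remaining choices are the measures in the tower, their caps, and the numerical labels given to the resulting ordering.

Our classification does not cover measures with point masses or measures with other domains. For totally ordered domains, Theorems 3.5 and 4.3 still supply additive measures, but they leave open how ties are broken. Theorem 4.2(c) shows that ties can be broken nonassociatively. That example uses an infinite sequence of measures before the nonassociative comparison is reached. We do not know whether a diffuse, countably decomposable measure with values in a lexicographically ordered $\mathbb R^n$, for finite $n\ge2$, must be associative.

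### References

Cox, R. T. (1946). Probability, frequency and reasonable expectation. *American Journal of Physics 14*, 1–13.

Einy, E. and A. Neyman (1989). Large symmetric games are characterized by completeness of the desirability relation. *Journal of Economic Theory 48*, 369–385.

Fine, T. L. (1973). *Theories of Probability*. New York: Academic Press.

Friedman, N. and J. Y. Halpern (1995). Plausibility measures: a user's guide. In *Proc. Eleventh Conference on Uncertainty in Artificial Intelligence (UAI '95)*, pp. 175–184. arXiv:1302.4947.

Halpern, J. Y. (1999). A counterexample to theorems of Cox and Fine. *Journal of Artificial Intelligence Research 10*, 67–85.

Kraft, C. H., J. W. Pratt, and A. Seidenberg (1959). Intuitive probability on finite sets. *Annals of Mathematical Statistics 30*, 408–419.

Ling, C.-H. (1965). Representation of associative functions. *Publicationes Mathematicae Debrecen 12*, 189–212.

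Mackenzie, A. (2019). A foundation for probabilistic beliefs with or without atoms. *Theoretical Economics 14*, 709–778.

Mostert, P. S. and A. L. Shields (1957). On the structure of semigroups on a compact manifold with boundary. *Annals of Mathematics 65*, 117–143.

Pacuit, E. and L. Yang (2025). Common $p$-belief with plausibility measures: extended abstract. arXiv:2511.22372.

Paris, J. B. (1994). *The Uncertain Reasoner's Companion*. Cambridge: Cambridge University Press.

Rényi, A. (1956). On conditional probability spaces generated by a dimensionally ordered set of measures. *Theory of Probability and Its Applications 1*.

Russell, J. S. (2020). Non-Archimedean preferences over countable lotteries. *Journal of Mathematical Economics 88*, 180–186.

Savage, L. J. (1954). *The Foundations of Statistics*. New York: Wiley.

Sierpiński, W. (1922). Sur les fonctions d'ensemble additives et continues. *Fundamenta Mathematicae 3*, 240–246.

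Sugeno, M. and T. Murofushi (1987). Pseudo-additive measures and integrals. *Journal of Mathematical Analysis and Applications 122*, 197–222.

Tarski, A. (1949). *Cardinal Algebras*. New York: Oxford University Press.

Villegas, C. (1964). On qualitative probability $\sigma$-algebras. *Annals of Mathematical Statistics 35*, 1787–1796.

Weber, S. (1984). $\bot$-decomposable measures and integrals for Archimedean t-conorms $\bot$. *Journal of Mathematical Analysis and Applications 101*, 114–138.

Weydert, E. (1994). General belief measures. In *Proc. Tenth Conference on Uncertainty in Artificial Intelligence (UAI '94)*, pp. 575–582.
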